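# Le Cam, Layer by Layer: Deficiency and the Price of Greedy Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Rooyen and Williamson justify training a stack of feature maps one layer at a time by the triangle inequality for Le Cam's deficiency. We determine how far the resulting features can be from the best features of the same size. If each of $n$ layers minimizes its deficiency for a known experiment, the worst case ratio is exactly $2^n-1$. In our example every greedy stack loses almost everything, while a single map with exponentially fewer bits loses almost nothing. For generic features the exact ratio is $(1+\frac1{n-1})^{n-1}<e$, and for a fixed loss it is infinite. We also show that, with two extra bits per layer, some stack is within a factor $e$ of optimal at all of its layers, and that $e$ cannot be improved.

## 1. Introduction

Van Rooyen and Williamson (2014) call features *generic* if they are nearly as good as the raw data for every learning problem with a given data distribution. They prove that this happens exactly when the data can be reconstructed from the features with high probability. For a chain

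$$X\overset{\phi_1}{\rightsquigarrow}Z_1\overset{\phi_2}{\rightsquigarrow}\cdots\overset{\phi_n}{\rightsquigarrow}Z_n$$

they bound the total error by the sum of the errors of the layers, and conclude that the layers may be learnt in turn. This bound does not compare the result with what could have been achieved. An early layer might be optimal and still force large errors on its successors.

We find the best possible comparison. The table gives, for $n\ge2$, the exact worst case ratio between the error of a greedy stack and that of the best feature map with $|Z_n|$ values.

| Each layer minimizes | Ratio | Theorem |
|---|---|---|
| deficiency relative to its input | $2^n-1$ | 1, 2 |
| deficiency relative to the raw data | $n$ | 3 |
| Bayes risk for one fixed loss | $\infty$ | 4 |
| reconstruction error, over Markov kernels | $(1+\frac1{n-1})^{n-1}$ | 5 |
| reconstruction error, over functions | $2$ | 6 |

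The main result is the example behind the first row (theorem 2). The triangle inequality holds for every experiment, so one might expect the case for greedy training to extend from generic features to features built for a known experiment. Instead, the error can double at every layer, however ties are broken. For generic features the original conclusion can be strengthened to a guarantee that does not depend on depth. A final result (theorem 7) gives a limit that applies to every method of building a hierarchy.

## 2. The Stacked Learning Problem

All sets are finite, and $[m]=\{1,\dots,m\}$. Fix a prior $\pi$ on a set of hypotheses $\Theta$. An *experiment* is a Markov kernel $T:\Theta\rightsquigarrow X$. We write composition of kernels as a product. For a loss $L$, the *value* $\mathcal V_L(T)$ is the Bayes risk of the best decision rule based on $T$. This rule can be taken to be deterministic.

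### 2.1 Deficiency

For experiments with the same outcome set, let

$$\mathrm{TV}(T,U)=\tfrac12\,\mathbb E_{\theta\sim\pi}\|T(\theta)-U(\theta)\|_1 .$$

This is the total variation distance between the two joint laws of hypothesis and outcome. It does not increase when one kernel is applied to both experiments. The *deficiency* of $T$ relative to $U$ is

$$\delta(T,U)=\min_V\mathrm{TV}(VT,U),$$

where $V$ ranges over Markov kernels. It lies in $[0,1]$ and is half the weighted directed deficiency of van Rooyen and Williamson. By the randomization theorem, $\delta(\phi T,T)$ is the largest increase in Bayes risk that the feature map $\phi$ causes for a loss with values in $[0,1]$.

We use three standard facts (Torgersen, 1991; van Rooyen and Williamson, 2014).

**(F1)** $\delta(S,U)\le\delta(S,T)+\delta(T,U)$, and $\delta(T,\phi T)=0$.

**(F2)** If $0\le L\le1$, then $\mathcal V_L(T)\le\mathcal V_L(U)+\delta(T,U)$.

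**(F3)** Suppose the outcomes of $T$ and $U$ can be coupled, with a common $\theta\sim\pi$, so that they differ with probability at most $\alpha$. Then $\delta(\phi T,\phi U)\le\alpha$ for every kernel $\phi$, including the identity.

### 2.2 Stacks

**Definition 1 (Stack).** A *stack* with widths $m_1\ge\dots\ge m_n$ is a sequence of kernels $\phi_i:Z_{i-1}\rightsquigarrow Z_i$, where $Z_0=X$ and $|Z_i|=m_i$. We write $\Phi_i=\phi_i\cdots\phi_1$ and $T_i=\Phi_iT$, with $T_0=T$. The random output of layer $i$ is $z_i$.

The benchmark is the best single feature map of a given width,

$$\mathrm{opt}(T,m)=\min_{\psi:X\rightsquigarrow[m]}\delta(\psi T,T).$$

This is non-increasing in $m$. A stack can always attain $\mathrm{opt}(T,m_n)$ by applying the best $\psi$ in its first layer and then copying. Any gap at the last layer is therefore due to the training method.

## 3. Experiment Specific Features

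When the experiment is known and the loss is not, van Rooyen and Williamson (2015) propose learning features by minimizing deficiency. We apply this objective one layer at a time.

**Definition 2 (Greedy Stack).** For $\xi\ge0$, a stack is *$\xi$-greedy* if for all $i$,

$$\delta(T_i,T_{i-1})\le\mathrm{opt}(T_{i-1},m_i)+\xi .$$

It is *greedy* if this holds with $\xi=0$.

**Theorem 1.** *Every greedy stack satisfies*

$$\delta(T_n,T)\le\sum_{i=1}^n2^{n-i}\,\mathrm{opt}(T,m_i)\le(2^n-1)\,\mathrm{opt}(T,m_n).$$

This follows from a few applications of the triangle inequality. None of them can be improved.

**Theorem 2.** *For every $n\ge1$ and $\eta>0$ there are a prior, an experiment $T$, widths $m_1>\dots>m_n$ and a $\xi>0$ such that*

$$\mathrm{opt}(T,m_n)\le2^{-n}+\eta,$$

*while every $\xi$-greedy stack has*

$$\delta(T_n,T)\ge1-2^{-n}-\eta .$$

*Moreover, the first bound is achieved by a function with at most $(\log_2m_n)^{4n}$ values.*

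Thus $b$ bits of greedily learnt features can be almost worthless when $4n\log_2b$ well chosen bits are almost sufficient. All proofs are in the appendix.

### 3.1 A Polynomial and Points on its Graph

**Example 1.** Fix a prime $q$, an integer $k$ with $2n\le k\le q$, and positive weights $w_0,\dots,w_n$ summing to one. Draw a polynomial $f$ of degree less than $k$ uniformly over $\mathbb F_q$. Then draw $c_1,\dots,c_n$ independently and uniformly from its graph $\{(u,f(u)):u\in\mathbb F_q\}$. The data is

$$x=(f,c_1,\dots,c_n).$$

The hypothesis is one component of the data. Put $c_0=f$, choose an index $t$ with probability $w_t$ independently of $x$, and set $\theta=(t,c_t)$. This joint law defines $\pi$ and $T$. The widths are

$$m_i=q^{k+n-i}.$$

Each layer must divide the number of symbols by $q$. For theorem 2 the weights are nearly proportional to $1,1,2,4,\dots,2^{n-1}$, with each $w_i$ slightly below $w_0+\dots+w_{i-1}$.

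Discarding $f$ at the start costs only $w_0$ and leaves at most $q^{2n}\le m_n$ symbols. But discarding $c_1$ is slightly cheaper, so the first layer does that. Now $f$ is more valuable, because it holds all that is still known about $c_1$, namely the curve on which it lies. Distinct curves barely meet, so confusing two polynomials now costs nearly $w_0+w_1$. The second layer therefore discards $c_2$, which doubles the value of $f$ again. After $n$ layers only $f$ remains. The proof shows that no other encoder, randomized or not, lets a greedy stack leave this path.

The damage is visible in ordinary classification. From $(c_1,\dots,c_n)$ one can predict $\theta$ with accuracy about $1/2$. From the greedy features the best accuracy is about $2^{-n}$.

### 3.2 Other Objectives for a Layer

The doubling occurs because a layer tries to preserve its input, including distinctions that matter little for recovering the original experiment. One remedy is to freeze the earlier layers but score each new layer against the raw data.

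**Theorem 3.** *If each $\phi_i$ minimizes $\delta(\phi_iT_{i-1},T)$ among kernels with $m_i$ outputs, then $\delta(T_n,T)\le n\cdot\mathrm{opt}(T,m_n)$. For each $n$, the factor $n$ is best possible.*

For supervised features the loss is also known, and layer $i$ minimizes $\mathcal V_L(\phi_iT_{i-1})$. Here no multiplicative guarantee survives.

**Theorem 4.** *For every $m\ge3$ there is a classification problem with 0-1 loss $L$ such that every stack of widths $m^2,m$ trained in this way has $\mathcal V_L(T_2)-\mathcal V_L(T)\ge1/2$. Some function $\psi$ with $m$ values has $\mathcal V_L(\psi T)-\mathcal V_L(T)\le2/m$.*

## 4. Generic Features

Now only the distribution $p$ of the data is known. In this section $p$ has full support and $m_1\le|X|$. The *reconstruction error* of $\phi$ is

$$r_p(\phi)=\min_{d:Z\to X}\Pr[d(z)\ne x],\qquad x\sim p,\quad z\sim\phi(x).$$

Theorem 3 of van Rooyen and Williamson (2014) says that $\phi$ gives generic features of quality $\epsilon$ exactly when $2r_p(\phi)\le\epsilon$.

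Let $r^*(p,m)$ be the least reconstruction error with $m$ symbols. It equals the mass outside the $m$ heaviest points. Put $p_i=\Phi_i(p)$, and define the *regret* of layer $i$ as

$$\xi_i=r_{p_{i-1}}(\phi_i)-r^*(p_{i-1},m_i).$$

When all regrets vanish, each layer has error at most $r^*(p,m_n)$, and summing gives the bound $n\,r^*(p,m_n)$. The factor $n$ can be replaced by a constant.

**Theorem 5.** *If $n\ge2$ and all regrets vanish, then*

$$r_p(\Phi_n)\le\Big(1+\frac1{n-1}\Big)^{n-1}r^*(p,m_n).$$

*For each $n$ the constant is best possible.*

For deterministic layers we can allow arbitrary regrets. It is the regrets, rather than the errors, that accumulate.

**Theorem 6.** *If every $\phi_i$ is a function onto $Z_i$, then*

$$r_p(\Phi_n)\le2\,r^*(p,m_n)+\sum_{i=1}^n\xi_i .$$

*If every $\phi_i$ maximizes the mutual information $I(z_{i-1};z_i)$ among functions, then $r_p(\Phi_n)\le2\,r^*(p,m_n)$. In both statements the constant $2$ is best possible for every $n\ge2$.*

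The second statement is a guarantee for stacked Infomax. The earlier justification of Infomax goes through the Hellman–Raviv bound $r_p(\phi)\le\frac12H(x\mid z)$, whose right side can exceed $r^*$ by a factor of order $\log|X|$.

Unlike theorem 2, the examples for theorems 5 and 6 rely on how ties are broken. For the reconstruction objective this is unavoidable. Keeping the heaviest points and sending all others to the heaviest one has zero regret at each layer and is optimal overall.

## 5. Hierarchies that are Good at Every Layer

One reason to build a hierarchy is to have features of several sizes at once. We now allow any training method and ask for every layer to be nearly optimal.

**Theorem 7.**

*(a) For every prior, experiment $T$ and $m_1\ge\dots\ge m_n$, there is a stack with $|Z_i|<4m_i$ and $\delta(T_i,T)\le e\cdot\mathrm{opt}(T,m_i)$ for all $i$.*

*(b) For every $1\le C<e$ and $K\ge1$ there are a prior, an experiment $T$, a depth $n$ and $m_1>\dots>m_n$ such that every stack with $|Z_i|\le Km_i$ for all $i$ has $\delta(T_i,T)>C\cdot\mathrm{opt}(T,m_i)$ for some $i$.*

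### 5.1 Relation to other Hierarchical Methods

**Clustering.** Repeatedly reclustering $k$-median centres has an upper bound exponential in the number of levels (Guha et al., 2003), and theorem 1 uses the same kind of recursion. The closest lower bound we know is that of Großwendt, Röglin and Schmidt (2019), who show that Ward's pairwise merging can lose a factor $\Omega((3/2)^d)$ for $k$-means in $\mathbb R^d$. Theorem 2 concerns a different objective, lets each step optimize over all encoders and decoders, and matches the upper bound exactly at every depth. Graphs of polynomials are a classical family of nearly disjoint sets (see Nisan and Wigderson, 1994).

**Online Bidding.** The constant $e$ in theorem 7 is the optimal ratio for randomized online bidding (Chrobak et al., 2008), and the randomly shifted geometric grid in its proof comes from that literature. Lin et al. (2010) use such grids to build nested solutions, and Arutyunova and Röglin (2025) find the exact price of hierarchy for radius and diameter clustering. What theorem 7 adds is the reduction, in both directions, between bidding and stacks of arbitrary Markov kernels.

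**Channel Degrading.** Kartowsky and Tal (2017) show that greedily merging output symbols achieves the optimal worst case power law for the loss of mutual information. They also give a channel on which it is suboptimal. Their guarantee compares with the hardest channel, while ours compares with the optimum for the given experiment.

**Neural Networks.** Arnold and Ollivier (2012) give conditional guarantees for layer-wise training of generative models. Barak et al. (2022) give a parity problem on which it fails because of the restricted activations of a layer. In our examples a layer is restricted only by its width.

## 6. Concluding Remarks and Future Work

Greedy training of generic features is within a constant of optimal at any depth. This does not follow from the triangle inequality for deficiency, which also holds for experiment specific features and there yields only the factor $2^n-1$.

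Our results concern worst case ratios, with known distributions and no limit on computation. The number of hypotheses in example 1 grows with the depth, and we do not know the ratio when $|\Theta|$ is fixed. We also do not know whether the two extra bits in theorem 7(a) are needed.

## Appendix

### A.1 Proof of Theorem 1

**Lemma 1.** *For all experiments $S,T$ and every $m$, there is a kernel $\phi$ with $m$ outputs such that $\delta(\phi S,T)\le\delta(S,T)+\mathrm{opt}(T,m)$.*

*Proof.* Let $V$ attain $\delta(S,T)$, let $\psi$ attain $\mathrm{opt}(T,m)$, and put $\phi=\psi V$. Then

$$\delta(\phi S,\psi T)\le\mathrm{TV}(\psi VS,\psi T)\le\delta(S,T).$$

Now apply (F1). ∎

*Proof of the theorem.* Put $\epsilon_i=\delta(T_i,T)$, so $\epsilon_0=0$. Take $\phi$ from lemma 1 with $S=T_{i-1}$ and $m=m_i$. Since $\delta(T,T_{i-1})=0$, greediness and (F1) give

$$\delta(T_i,T_{i-1})\le\delta(\phi T_{i-1},T_{i-1})\le\delta(\phi T_{i-1},T)\le\epsilon_{i-1}+\mathrm{opt}(T,m_i).$$

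By (F1) again, $\epsilon_i\le2\epsilon_{i-1}+\mathrm{opt}(T,m_i)$. The theorem follows by induction. ∎

### A.2 Two Lemmas on Example 1

For $0\le i\le n$ let

$$y_i=(f,c_{i+1},\dots,c_n).$$

This is uniform on a set $Y_i$ of size $m_i=q^{k+n-i}$. Let $S_i$ be the experiment that observes $y_i$, so $S_0=T$. Let $\rho_i:Y_{i-1}\to Y_i$ delete $c_i$, and let $\psi(x)=(c_1,\dots,c_n)$.

Define a loss $L_j$ with action set $Y_j$. The action $(\hat f,\hat c_{j+1},\dots,\hat c_n)$ has loss $0$ in the following cases, and loss $1$ otherwise:

- $\theta=(0,\hat f)$;
- $\theta=(t,c)$ with $1\le t\le j$ and $c$ on the graph of $\hat f$;
- $\theta=(t,\hat c_t)$ with $t>j$.

The action $y_j$ never incurs a loss, so $\mathcal V_{L_j}(S_j)=0$.

**Lemma 2.** *We have*

$$\delta(S_i,S_{i-1})\le w_i,\qquad\mathrm{opt}(T,m_n)\le\delta(\psi T,T)\le w_0,\qquad\delta(S_n,T)\ge(1-1/q)(1-w_0).$$

*Proof.* Decode $y_i$ by drawing a fresh $c_i$ uniformly from the graph of $f$. Conditionally on any index $t\ne i$, the result has the same joint law with $\theta$ as $y_{i-1}$ does. This gives the first bound.

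Decode $\psi(x)$ by drawing a fresh $f$ from its conditional law given $c_1,\dots,c_n$. Conditionally on any index $t\ne0$, the result has the same joint law with $\theta$ as $x$ does. As $\psi$ has at most $q^{2n}\le m_n$ values, the second bound follows.

A rule that sees only $f$ guesses each $c_t$, $t\ge1$, with probability at most $1/q$. The third bound is then (F2) for $L_0$. ∎

The next lemma says that an encoder which does nearly as well as $\rho_i$ is nearly a relabelling of $\rho_i$.

**Lemma 3 (Rigidity).** *Let $z$ be a random variable with values in a set $Z$ of size $m_i$. Let $\hat y=(\hat f,\hat c_i,\dots,\hat c_n)\in Y_{i-1}$ be a function of $z$. Let $\gamma>0$, and suppose that $v\ge w_i+\gamma$, that $w_t\ge w_i+\gamma$ for all $t>i$, and that*

$$v\Pr[\hat f\ne f]+\sum_{t\ge i}w_t\Pr[\hat c_t\ne c_t]\le w_i+\sigma.\tag{1}$$

*Then some bijection $b:Z\to Y_i$ has $\Pr[b(z)\ne y_i]\le2(\sigma+1/q)/\gamma$.*

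*Proof.* Define $h:Z\to Y_i$ by $h(z)=\rho_i(\hat y)$, and put $a=\Pr[h(z)\ne y_i]$. Any mistake in $\hat y$ contributes at least $w_i$ to the left side of (1). A mistake in a component other than $c_i$ contributes at least $w_i+\gamma$. Hence

$$w_i\Pr[\hat y\ne y_{i-1}]+\gamma a\le w_i+\sigma.$$

The guess $\hat y$ takes at most $m_i$ values, and $y_{i-1}$ is uniform on $qm_i$ values. So $\Pr[\hat y\ne y_{i-1}]\ge1-1/q$, which gives $a\le(\sigma+1/q)/\gamma$.

Since $y_i$ is uniform, at most $am_i$ points of $Y_i$ have no preimage under $h$. Since $|Z|=|Y_i|$, at most $am_i$ points have two or more. Choose a bijection $b$ that agrees with $h$ on every fibre of size one. If $b(z)\ne y_i$, then either $h(z)\ne y_i$ or $y_i$ has several preimages. Each event has probability at most $a$. ∎

### A.3 Proof of Theorem 2

**Parameters.** Choose $\beta\in[\frac12,1)$ with $(1+\beta)^{-n}\le2^{-n}+\eta/2$. Put

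$$W_t=(1+\beta)^{t-n},\qquad w_0=W_0,\qquad w_t=\beta W_{t-1}\quad(t\ge1),\qquad\gamma=\tfrac12(1-\beta)w_0 .$$

Then $w_0+\dots+w_t=W_t$ and $W_n=1$. Take $k=\lceil\sqrt q\,\rceil$, with $q$ large enough that $k\ge2n$ and $k/q\le(1-\beta)/2$. For $1\le i\le n$ and $t>i$,

$$(1-k/q)W_{i-1}-w_i\ge\tfrac12(1-\beta)W_{i-1}\ge\gamma,\qquad w_t-w_i\ge\beta^2W_{i-1}\ge\gamma.\tag{2}$$

By lemma 2, $\psi$ has deficiency at most $w_0\le2^{-n}+\eta/2$. It has at most $q^{2n}\le k^{4n}\le(\log_2m_n)^{4n}$ values. It remains to analyse the greedy stacks.

**The induction.** Fix a $\xi$-greedy stack and put

$$\alpha_i=(11/\gamma)^i(\xi+1/q).$$

We claim that each $Z_i$ can be identified with $Y_i$ so that

$$\Pr[z_i\ne y_i]\le\alpha_i.\tag{3}$$

This holds for $i=0$, since $z_0=x=y_0$. Assume it for $i-1$, make the identification, and write $\alpha=\alpha_{i-1}$.

The function $\rho_i$ is one of the encoders available to layer $i$. By (F1), (F3) and lemma 2,

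$$\begin{aligned}\delta(T_i,T_{i-1})&\le\delta(\rho_iT_{i-1},T_{i-1})+\xi\\&\le\delta(\rho_iT_{i-1},S_i)+\delta(S_i,S_{i-1})+\delta(S_{i-1},T_{i-1})+\xi\\&\le w_i+2\alpha+\xi .\end{aligned}$$

Two more applications of (F1) and (F3) give

$$\delta(\phi_iS_{i-1},S_{i-1})\le w_i+4\alpha+\xi.\tag{4}$$

Let $z_i'$ be the output of $\phi_i$ on input $y_{i-1}$, generated with the same independent random seed as $z_i$. Then $\Pr[z_i'\ne z_i]\le\alpha$, and $z_i'$ is conditionally independent of $(\theta,x)$ given $y_{i-1}$.

By (4) and (F2), some function $\hat y=(\hat f,\hat c_i,\dots,\hat c_n)$ of $z_i'$ has risk at most $w_i+4\alpha+\xi$ under $L_{i-1}$. To bound this risk from below, condition on $(y_{i-1},z_i')$. Each discarded point $c_t$, $1\le t<i$, is then uniform on the graph of $f$. If $\hat f\ne f$, the two graphs share fewer than $k$ points, so $c_t$ misses the graph of $\hat f$ with probability at least $1-k/q$. The risk is therefore at least

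$$(1-k/q)W_{i-1}\Pr[\hat f\ne f]+\sum_{t\ge i}w_t\Pr[\hat c_t\ne c_t].$$

By (2), lemma 3 applies to $z_i'$ with $v=(1-k/q)W_{i-1}$ and $\sigma=4\alpha+\xi$. Identify $Z_i$ with $Y_i$ by the resulting bijection. Since $\xi+1/q\le\alpha$ and $\gamma\le1$,

$$\Pr[z_i\ne y_i]\le\alpha+\frac2\gamma\Big(4\alpha+\xi+\frac1q\Big)\le\frac{11}\gamma\,\alpha=\alpha_i .$$

This proves (3).

**Conclusion.** By (F1), (F3) and lemma 2,

$$\delta(T_n,T)\ge\delta(S_n,T)-\delta(S_n,T_n)\ge1-w_0-1/q-\alpha_n .$$

The number $\gamma$ does not depend on $q$ or $\xi$. Taking $q$ large and $\xi>0$ small makes $1/q+\alpha_n\le\eta/2$. ∎

**Remarks.** Greediness was used only to compare $\phi_i$ with the function $\rho_i$. The theorem therefore also holds when layers optimize over functions only.

The data need not be long either. Take $k=2n$, $\beta=1-\frac1{2n}$, $\xi=0$ and a suitable $q=2^{O(n^2)}$. Then $x$ has $O(n^3)$ bits, the optimum is $O(2^{-n})$, and every greedy stack has deficiency $1-O(2^{-n})$.

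### A.4 Proof of Theorem 3

Lemma 1 gives $\delta(T_i,T)\le\delta(T_{i-1},T)+\mathrm{opt}(T,m_i)$, which proves the upper bound.

For the lower bound, use example 1 with $k=2n$ and weights $w_1<\dots<w_n<w_0$, all close to $1/(n+1)$. Let $\gamma$ be the least gap between two weights. We prove (3) with new numbers $\alpha_i$ that tend to zero as $q\to\infty$, starting from $\alpha_0=0$.

Define $\alpha$ and $z_i'$ as in A.3. Comparing $\phi_i$ with $\rho_i$, and using (F1), (F3) and lemma 2,

$$\delta(\phi_iS_{i-1},T)\le\alpha+\delta(\rho_iT_{i-1},T)\le2\alpha+w_1+\dots+w_i .$$

By (F2), some guess of $x$ from $z_i'$ has at most this risk under $L_0$. It gets each of $c_1,\dots,c_{i-1}$ wrong with probability at least $1-1/q$. Its remaining components therefore satisfy (1) with $v=w_0$ and $\sigma=2\alpha+1/q$. Lemma 3 gives (3) with

$$\alpha_i=\alpha+4(\alpha+1/q)/\gamma.$$

As in A.3, $\delta(T_n,T)\ge1-w_0-o(1)$ as $q\to\infty$, while $\mathrm{opt}(T,m_n)\le w_0$. The ratio $(1-w_0)/w_0$ can be made arbitrarily close to $n$. ∎

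### A.5 Proof of Theorem 4

Let $x=(a,b)$ be uniform on $[m^2]\times[m]$. Given $x$, let $\theta=(1,a)$ with probability $\frac12+\frac1m$, and $\theta=(2,b)$ otherwise.

The unique Bayes prediction is $(1,a)$, with accuracy $\frac12+\frac1m$. The feature $\psi(x)=b$ allows accuracy $\frac12-\frac1m$, so it loses at most $2/m$.

The first layer can keep $a$ and lose nothing. An optimal first layer must therefore determine $a$ with probability one. As it has only $m^2$ symbols, its output is a relabelling of $a$. Hence $z_2$ is independent of $b$.

A deterministic rule based on $z_2$ uses at most $m$ predictions. It outputs $(1,a)$ with probability at most $m/m^2$, and $(2,b)$ with probability at most $1/m$. Its accuracy is at most $1/m$, a loss of at least $1/2$. ∎

### A.6 Proof of Theorem 5

**Layers with zero regret.** Suppose $p_{i-1}$ has full support, and let $d$ be an optimal decoder for $\phi_i$. Its success probability is at most $p_{i-1}(d(Z_i))$. Zero regret forces $d$ to be injective, its image to be a set of $m_i$ heaviest points, and $\phi_i$ to send $d(z)$ to $z$ with probability one.

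Identify $Z_i$ with $d(Z_i)$. Then $p_i\ge p_{i-1}$ on $Z_i$, so $p_i$ also has full support. By induction,

$$X=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_n.$$

Layer $i$ fixes $Z_i$, and every point it discards is at most as heavy under $p_{i-1}$ as every point it keeps.

**Upper bound.** Let $A\subseteq Z_1$ be a set of $m_n$ heaviest points of $p$. Put

$$B=Z_n\setminus A,\qquad D_i=A\cap(Z_{i-1}\setminus Z_i),\qquad J_i=1-p(A\cap Z_i).$$

Then $J_1=r^*(p,m_n)$ and $\sum_{i=2}^n|D_i|=|B|$. Also $r_p(\Phi_n)\le J_n$, because $\Phi_n$ fixes $Z_n$. If $B$ is empty, then $J_n=J_1$ and we are done.

Otherwise, note that

$$p_{i-1}(B)\le1-p_{i-1}(A\cap Z_{i-1})\le J_{i-1}.$$

Layer $i$ discards $D_i$ and keeps $B$. So every $u\in D_i$ has $p(u)\le p_{i-1}(u)\le J_{i-1}/|B|$, and

$$J_i=J_{i-1}+p(D_i)\le J_{i-1}\Big(1+\frac{|D_i|}{|B|}\Big).$$

Multiply over $i=2,\dots,n$ and apply the inequality of arithmetic and geometric means.

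**Lower bound.** Put $h=n-1$, $\lambda=1+1/h$ and $m=hs$ for a large integer $s$. Let $X$ consist of:

- sets $D_2,\dots,D_n$ of size $s$, where each point of $D_i$ has weight $\lambda^{i-2}/m$;
- $m^2$ light points, each of weight $1/m^2$.

The total weight is $\lambda^h$, and $p$ is the normalized weight. Take $m_i=2m-(i-1)s$. Then $m_n=m$ and $r^*(p,m_n)=\lambda^{-h}$.

Fix a set $B$ of $m$ light points. Layer 1 sends each other light point to a uniform point of $B$. For $i\ge2$, layer $i$ sends each point of $D_i$ to a uniform point of $B$. All other points are left fixed.

Layer 1 keeps $2m$ heaviest points. By induction, just before layer $i\ge2$ every point of $B$ has weight $\lambda^{i-2}/m$, so $D_i$ is a set of lightest points. All regrets therefore vanish.

For every $x\notin B$ the final output is uniform on $B$. Any decoder thus succeeds with probability at most $p(B)+\max_xp(x)\le2/m$. As $s\to\infty$, the ratio $r_p(\Phi_n)/r^*(p,m_n)$ tends to $\lambda^h$. ∎

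### A.7 Proof of Theorem 6

**Counting collisions.** Suppose all the $\phi_i$ are onto functions, and write $r^*=r^*(p,m_n)$. Let $A$ be a set of $m_n$ heaviest points, and put $A_i=\Phi_i(A)$, with $A_0=A$.

Let $R_i\subseteq Z_{i-1}$ contain one heaviest point from each fibre of $\phi_i$. Then $|R_i|=m_i$ and $r_{p_{i-1}}(\phi_i)=1-p_{i-1}(R_i)$.

In each fibre that meets $A_{i-1}$, mark one point of $A_{i-1}$, choosing the point of $R_i$ if it lies in $A_{i-1}$. Let $D_i$ be the set of unmarked points of $A_{i-1}$. Then $D_i\cap R_i=\emptyset$ and $|D_i|=|A_{i-1}|-|A_i|$.

These sizes sum to $|Z_n\setminus A_n|$. So we can partition $Z_n\setminus A_n$ into sets $B_i$ with $|B_i|=|D_i|$.

The points of $A$ whose images avoid every $D_i$ remain distinct under $\Phi_n$, so they can all be decoded correctly. Only points outside $A$ are mapped outside $A_n$. Hence

$$r_p(\Phi_n)\le r^*+\sum_ip_{i-1}(D_i),\qquad\sum_ip_n(B_i)\le r^*.\tag{5}$$

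**The regret bound.** For each $z\in B_i$, choose a point of $R_i$ that $\phi_n\cdots\phi_i$ maps to $z$. This is possible because the maps are onto. The chosen points have total mass at most $p_n(B_i)$.

Replacing them in $R_i$ by $D_i$ gives another set of size $m_i$. By the definition of regret, its mass is at most $p_{i-1}(R_i)+\xi_i$. Thus $p_{i-1}(D_i)\le p_n(B_i)+\xi_i$, and (5) gives the first statement.

**Infomax.** For a function, $I(z_{i-1};z_i)=H(z_i)$. Suppose $p_{i-1}$ has full support and $\phi_i$ maximizes this entropy. If distinct points $u,u'$ share a fibre, then

$$p_i(z)\ge p_{i-1}(u)\quad\text{for all }z\in Z_i.$$

Otherwise, moving $u'$ to the fibre of $z$ would replace two masses by two others strictly between them with the same sum, which increases the entropy.

Since $m_i\le|Z_{i-1}|$, it follows that $\phi_i$ is onto. So full support persists, and (5) applies. Every $u\in D_i$ shares its fibre with a marked point, so $p_{i-1}(u)\le\min p_i\le\min p_n$. Thus $p_{i-1}(D_i)\le p_n(B_i)$, and (5) gives the second statement.

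**Sharpness.** Take two points of mass $1/3$ and $N$ light points of mass $1/(3N)$, with widths $3,2,\dots,2$. Layer 1 merges the light points, layer 2 merges the two heavy points, and later layers copy. Every layer has zero regret and maximizes entropy among functions. The final error is $\frac23-\frac1{3N}$, while $r^*=\frac13$. ∎

### A.8 Proof of Theorem 7

*Proof of (a).* For integers $\ell\ge0$ put $a_\ell=\mathrm{opt}(T,2^\ell)$. Choose an encoder $\psi_\ell:X\rightsquigarrow[2^\ell]$ and a decoder $V_\ell$ with $\mathrm{TV}(V_\ell\psi_\ell T,T)=a_\ell$. For every experiment $U$ with outcomes in $X$,

$$\mathrm{TV}(V_\ell\psi_\ell U,T)\le\mathrm{TV}(U,T)+a_\ell.\tag{6}$$

Let $\omega$ be uniform on $[0,1]$. Let $b_i$ be the least number of the form $e^{j+\omega}$, $j\in\mathbb Z$, that is at least $\mathrm{opt}(T,m_i)$. Set $b_i=0$ if this optimum is zero. Then $b_1\le\dots\le b_n$. When the optimum is positive, $\ln(b_i/\mathrm{opt}(T,m_i))$ is uniform on $[0,1]$. So in all cases

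$$\mathbb E\,b_i=(e-1)\,\mathrm{opt}(T,m_i).$$

Let $\ell_i$ be the least $\ell$ with $a_\ell\le b_i$. Then $\ell_i\le\lceil\log_2m_i\rceil$. Let $(\ell_i')$ be a Markov chain, independent of $(\theta,x)$, with the same initial law and the same laws of consecutive pairs as $(\ell_i)$.

The output of layer $i$ is a pair $(\ell_i',u_i)$ with $u_i\in[2^{\ell_i'}]$. This needs at most $2^{\lceil\log_2m_i\rceil+1}-1<4m_i$ symbols. Layer 1 draws $\ell_1'$ and applies $\psi_{\ell_1'}$ to $x$. Layer $i\ge2$ draws $\ell_i'$ given $\ell_{i-1}'$. If the two are equal it copies $u_{i-1}$, and otherwise it applies $\psi_{\ell_i'}V_{\ell_{i-1}'}$ to $u_{i-1}$.

Decode layer $i$ by applying $V_{\ell_i'}$ to $u_i$. Condition on the chain, apply (6) repeatedly, and average using the convexity of total variation. This gives

$$\delta(T_i,T)\le\mathbb E\Big[a_{\ell_1'}+\sum_{j=2}^ia_{\ell_j'}\mathbf 1(\ell_j'\ne\ell_{j-1}')\Big].$$

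The right side depends only on the laws of consecutive pairs, so we may remove the primes. Now $a_{\ell_j}\le b_j$, and $\ell_j\ne\ell_{j-1}$ implies $b_j>b_{j-1}$. The bracket is thus at most the sum of the distinct values among $b_1,\dots,b_i$. That sum is at most $b_i\,e/(e-1)$, whose mean is $e\cdot\mathrm{opt}(T,m_i)$. ∎

*Proof of (b).* Since $\ln\lambda/(\lambda-1)\to1$ as $\lambda\downarrow1$, we can choose $\lambda>1$ and then $n$ so that

$$\frac{en\ln\lambda}{\lambda}>C\Big(1+(n-1)\Big(1-\frac1\lambda\Big)\Big).\tag{7}$$

Let $q$ be a large integer. Let $x=(c_1,\dots,c_n)$ have independent components, with $c_t$ uniform on $s_t=q^{2^t}$ values. Given $x$, let $\theta=(t,c_t)$ with probability $w_t=\lambda^t/W$, where $W=\sum_{t=1}^n\lambda^t$. Put

$$m_i=|X|/s_i=q^{-2}\prod_{t\ge i}s_t .$$

Deleting $c_i$ and resampling it shows that $\mathrm{opt}(T,m_i)\le w_i$.

**Lost components.** Fix a stack with $|Z_i|\le Km_i$. Put $\tau=q^{-1/n^2}$ and $\tau_i=\tau^{n+1-i}$. Let $G_{t,i}$ be the set of values of $c_t$ whose posterior probability given $z_i$ is at least $\tau_i$. It has at most $1/\tau_i\le q^{1/n}$ elements. Define the random set

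$$B_i=\{t:c_t\notin G_{t,i}\}.$$

We need three properties of these sets.

1. *With probability at least $1-K/q$, $B_i$ contains some $t\ge i$.* Otherwise $(c_i,\dots,c_n)\in\prod_{t\ge i}G_{t,i}$. Over all values of $z_i$ these products cover at most $Km_iq$ tuples, out of $q^2m_i$ equally likely ones.

2. *For each $t$ and $i<n$, $\Pr[t\in B_i\setminus B_{i+1}]\le\tau$.* The posterior of $c_t$ given $(z_i,z_{i+1})$ equals its posterior given $z_i$. The event requires $c_t$ to be one of at most $1/\tau_{i+1}$ values, each of posterior probability below $\tau_i$.

3. *Writing $w(B)=\sum_{t\in B}w_t$, we have $\delta(T_i,T)\ge\mathbb E\,w(B_i)-\tau$.* Any guess of $c_t$ from $z_i$ is right with probability at most $\Pr[t\notin B_i]+\tau$. Apply (F2) to the loss $L((t,c),\hat x)=\mathbf 1(\hat c_t\ne c)$, which has value zero for $T$.

By the first two properties, with probability $1-o(1)$ the sets $B_1\subseteq\dots\subseteq B_n$ are nested and each $B_i$ contains some $t\ge i$. Here $o(1)$ refers to $q\to\infty$ and is uniform over stacks.

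**The bidding inequality.** Put $\mu_i=\lambda^{-i}-\lambda^{-i-1}$ for $i<n$ and $\mu_n=\lambda^{-n}$, so that $\sum_{i\ge j}\mu_i=\lambda^{-j}$.

On the event above, define $t_0=0$ and $t_j=\max B_{t_{j-1}+1}$, stopping when $t_j=n$. This sequence is strictly increasing, and $t_j\in B_i$ for all $i>t_{j-1}$. Using $u\ge e\ln u$ for $u>0$,

$$W\sum_i\mu_iw(B_i)\ge\sum_j\lambda^{t_j-t_{j-1}-1}\ge\frac e\lambda\sum_j(t_j-t_{j-1})\ln\lambda=\frac{en\ln\lambda}\lambda .$$

The third property now gives

$$W\sum_i\mu_i\,\delta(T_i,T)\ge\frac{en\ln\lambda}\lambda-o(1).$$

On the other hand,

$$W\sum_i\mu_i\,\mathrm{opt}(T,m_i)\le\sum_i\mu_i\lambda^i=1+(n-1)\Big(1-\frac1\lambda\Big).$$

By (7), for large $q$ some layer has $\delta(T_i,T)>C\cdot\mathrm{opt}(T,m_i)$. ∎
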